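\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Short Proofs of the Estimation and Design Theorems for Stochastic Event-based Schedules in Cognitive Radio Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor observes a linear Gaussian plant with nonsingular measurement noise. It reports under a stochastic trigger, over a channel whose availability is i.i.d., independent of the plant, and visible to the estimator. Huang et al.\ gave the minimum mean squared error (MMSE) estimators for an open-loop and a closed-loop trigger, and expressed the constraints of the two trigger design problems as linear matrix inequalities (LMIs). We give short, self-contained proofs of all four theorems. The estimators, for positive definite trigger matrices, follow from one ratio of likelihoods, which treats an occupied channel, a silent sensor and a received packet together. The design theorems need positive definite process noise covariance, as their original statements do. They follow once a block of the LMI is recognized as the inverse covariance of state and measurement given silence. The proofs do not invoke the Kalman update, the matrix inversion lemma or a convergence theorem for Riccati equations.
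\end{abstract}

\begin{IEEEkeywords}
Stochastic event-based schedule; MMSE estimation; Moment generating function; Linear matrix inequality.
\end{IEEEkeywords}

\section{Introduction}
In a cognitive radio sensor network, a sensor may transmit only while the licensed user leaves the channel free. If the sensor also withholds unremarkable measurements, then a free but silent channel tells the estimator something about the state. Huang et al.~\cite{huang} proved four theorems on this model. Their Theorems 1 and 3 give the exact MMSE estimators under open-loop and closed-loop triggers. Their Theorems 2 and 4 turn the choice of the trigger matrix into a semidefinite program (SDP) and a biconvex program, respectively.

The estimators in \cite{huang} are deduced from a theorem of Han et al.~\cite{han}, who treated a channel that is always free. For a silent sensor, Han et al.\ invert a partitioned covariance matrix and complete the square in the joint density of state and measurement. For a received packet, they argue separately and quote the Kalman update. Weerakkody et al.~\cite{weerakkody} extended this calculation to several sensors. Hu et al.~\cite{hu} handled a related trigger by integrating out the measurement noise, completing squares and applying the matrix inversion lemma. A more economical view, described for instance by Schmitt and Noack~\cite{schmitt}, is that silence acts as an implicit measurement with extra noise, to which the Kalman update is then applied.

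For the design problem, Han et al.~\cite{han} obtained an SDP when the channel is always free. Random availability leads to the modified Riccati equation of Sinopoli et al.~\cite{sinopoli}. Huang et al.\ construct their LMI through a chain of Schur complements, a congruence and two uses of the matrix inversion lemma. They take existence, uniqueness and convergence for the Riccati equation from \cite{sinopoli}.

Thus the existing route does one matrix calculation for estimation and a second for design. In this paper the first is reduced to expanding a square, and the second is read off from the first. The contributions are the following.
\begin{enumerate}
\item \textbf{One Formula for the Estimator.} The posterior moment generating function is a ratio of two likelihoods times an explicit factor (\textbf{Lemma~\ref{l1}}). This gives Gaussianity, the gain and the covariance at once, for all three outcomes and both triggers (\textbf{Theorems~\ref{t1},~\ref{t3}}). The state covariance is never inverted. Singular process noise and initial covariances, which \cite{huang} allows and \cite{han} excludes, therefore need no extra argument.
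\item \textbf{The LMI from the Estimator.} A principal submatrix of the LMI is the inverse of a covariance matrix whose relevant block is given by Lemma~\ref{l1}. For positive definite process noise covariance, one Schur complement then identifies the LMI with the Riccati inequality (\textbf{Lemma~\ref{l2}}), and both design theorems follow (\textbf{Theorems~\ref{t2},~\ref{t4}}). The required facts on fixed points are proved in a few lines.
\end{enumerate}

The tools are classical, and what we add is their use in this problem. Obtaining posterior moments from a shifted marginal likelihood is the idea behind Masreliez's filter~\cite{masreliez} and Tweedie's formula~\cite{efron}. The convolution in Lemma~\ref{l1} is the implicit measurement mentioned above. Reading an error covariance from the inverse matrix of a quadratic form is standard in least squares; see Chiani et al.~\cite{chiani} for a recent account. The monotone iteration in Lemma~\ref{l2} also appears in \cite{huang,sinopoli}, and the uniqueness proof is Krasnosel'skii's scaling argument~\cite{kras}.

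Section~\ref{s2} fixes the model. Sections~\ref{s3} and~\ref{s4} state the open-loop and closed-loop theorems, numbered as in \cite{huang}. Section~\ref{s5} concludes, and the Appendix contains all proofs. The performance bounds and the branch-and-bound algorithm of \cite{huang} are neither used nor revisited.

\textit{Notations:} For symmetric matrices, $X\geq X'$ ($X>X'$) means that $X-X'$ is positive semidefinite (definite). We write $\|u\|_W^2=u^\top Wu$. The Gaussian law with mean $\mu$ and covariance $P\geq0$ is $\mathcal N(\mu,P)$, and $p_W$ is the density of $\mathcal N(0,W)$ for $W>0$. We use the Schur complement criterion: if $D>0$, then $\left[\begin{smallmatrix}E&B\\B^\top&D\end{smallmatrix}\right]\geq0$ if and only if $E-BD^{-1}B^\top\geq0$.

\section{Problem Formulation}\label{s2}
\subsection{System Structure}
The plant and the sensor obey
\begin{equation*}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
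\end{equation*}
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. Here $x_0\sim\mathcal N(0,\Pi_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, where $\Pi_0\geq0$, $Q\geq0$ and $R>0$. The channel is free ($\eta_k=1$) with probability $\lambda\in(0,1]$ and occupied ($\eta_k=0$) otherwise. The sensor draws $\zeta_k$ uniformly from $[0,1]$. All of the variables $x_0,w_k,v_k,\eta_k,\zeta_k$, $k\geq0$, are mutually independent.

The sensor's decision $\varepsilon_k\in\{0,1\}$ follows one of two rules from \cite{han}.
\begin{enumerate}
\item Open-loop scheduler, with $Y>0$:
\begin{equation}\label{ol}
\varepsilon_k=1\iff\zeta_k>\exp\big(-\tfrac12\|y_k\|_Y^2\big).
\end{equation}
\item Closed-loop scheduler, with $Z>0$ and $z_k\triangleq y_k-C\hat x_k^-$:
\begin{equation}\label{cl}
\varepsilon_k=1\iff\zeta_k>\exp\big(-\tfrac12\|z_k\|_Z^2\big).
\end{equation}
\end{enumerate}
At time $k$ the estimator observes $(\eta_k,\eta_k\varepsilon_k,\eta_k\varepsilon_ky_k)$. It thus sees an occupied channel, or \emph{silence} ($\eta_k=1$, $\varepsilon_k=0$), or the value $y_k$. Let $\mathcal I_k$ collect the observations up to time $k$, with $\mathcal I_{-1}=\emptyset$. The conditional mean and covariance of $x_k$ are $\hat x_k^-,P_k^-$ given $\mathcal I_{k-1}$, and $\hat x_k,P_k$ given $\mathcal I_k$. The two means are the MMSE estimates.

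\subsection{Problem of Interest}
The first task is to compute these estimates. The second is to choose the trigger matrix. For the latter, \cite{huang} imposes a given bound $M>0$ on the positive definite fixed point of the modified Riccati map
\begin{equation}\label{g}
\begin{split}
g_Y(X)&\triangleq\lambda AF_Y(X)A^\top+(1-\lambda)AXA^\top+Q,\\
F_Y(X)&\triangleq X-XC^\top(CXC^\top+R+Y^{-1})^{-1}CX.
\end{split}
\end{equation}
This map is written $g_{\lambda,R+Y^{-1}}$ in \cite{huang}. The design problems allow singular $Y\geq0$. In that case, for $V>0$, the expression $(V+Y^{-1})^{-1}$ stands for its continuous extension $(I+YV)^{-1}Y$. The aim is to replace the fixed-point constraint with an LMI in
\begin{equation}\label{psi}
\Psi(S,Y)\triangleq
\begin{bmatrix}
S&\sqrt\lambda SA&\sqrt{1-\lambda}SA&S&0\\
\sqrt\lambda A^\top S&S+C^\top R^{-1}C&0&0&C^\top R^{-1}\\
\sqrt{1-\lambda}A^\top S&0&S&0&0\\
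S&0&0&Q^{-1}&0\\
0&R^{-1}C&0&0&Y+R^{-1}
\end{bmatrix}.
\end{equation}
Since $\Psi$ contains $Q^{-1}$, the design theorems require $Q>0$, both here and in \cite{huang}.

\section{Open-Loop Scenario}\label{s3}
\begin{theorem}\label{t1}
Under the model of Section~\ref{s2} and scheduler \eqref{ol}, $x_k$ is Gaussian given $\mathcal I_{k-1}$ and given $\mathcal I_k$. With $\hat x_0^-=0$ and $P_0^-=\Pi_0$, the following recursions hold.

Measurement Update:
\begin{equation}\label{mu1}
\begin{split}
K_k&=\eta_kP_k^-C^\top\big(CP_k^-C^\top+R+(1-\varepsilon_k)Y^{-1}\big)^{-1},\\
\hat x_k&=(I-K_kC)\hat x_k^-+\varepsilon_kK_ky_k,\qquad P_k=P_k^--K_kCP_k^-.
\end{split}
\end{equation}

Time Update:
\begin{equation}\label{tu}
\hat x_{k+1}^-=A\hat x_k,\qquad P_{k+1}^-=AP_kA^\top+Q.
\end{equation}
\end{theorem}
\begin{proof}
See Appendices~\ref{a1} and~\ref{a2}.
\end{proof}

When $\eta_k=0$ the gain vanishes, so the unobserved $\varepsilon_k$ is not needed. In \cite{huang} the theorem is stated for stable $A$ and $\Pi_0=\Sigma$, where $\Sigma=A\Sigma A^\top+Q$. In that setting, with $\Pi=C\Sigma C^\top+R$, the design problem is the following \cite[Problem 3]{huang}.

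\begin{problem}\label{p1}
\begin{equation*}
\min_Y\ \tr(\Pi Y)\quad{\rm s.t.}\quad Y\geq0,\quad 0<\bar X_{ol}\leq M,\quad\bar X_{ol}=g_Y(\bar X_{ol}).
\end{equation*}
\end{problem}

\begin{theorem}\label{t2}
Let $Q>0$. Problem~\ref{p1} is equivalent to the SDP
\begin{equation}\label{sdp}
\min_{S,Y}\ \tr(\Pi Y)\quad{\rm s.t.}\quad\Psi(S,Y)\geq0,\quad\begin{bmatrix}S&I\\I&M\end{bmatrix}\geq0,\quad Y\geq0.
\end{equation}
That is, the two problems have the same feasible matrices $Y$, and hence the same optimal value and the same optimal $Y$.
\end{theorem}
\begin{proof}
See Appendices~\ref{a3} and~\ref{a4}.
\end{proof}

\begin{remark}
The proof explains why the constraint can be made linear. Conditioning on silence multiplies the joint density of state and measurement by $\exp(-\frac12\|y\|_Y^2)$, which adds $Y$ to one block of their inverse covariance. Up to the sign of the measurement, that inverse covariance occupies block rows and columns $2$ and $5$ of \eqref{psi}.
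\end{remark}

\section{Closed-Loop Scenario}\label{s4}
In this section $A$ need not be stable.

\begin{theorem}\label{t3}
Under the model of Section~\ref{s2} and scheduler \eqref{cl}, the conclusions of Theorem~\ref{t1} hold with \eqref{mu1} replaced by
\begin{equation}\label{mu2}
\begin{split}
K_k&=\eta_kP_k^-C^\top\big(CP_k^-C^\top+R+(1-\varepsilon_k)Z^{-1}\big)^{-1},\\
\hat x_k&=\hat x_k^-+\varepsilon_kK_kz_k,\qquad P_k=P_k^--K_kCP_k^-.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a2}.
\end{proof}

The closed-loop design problem is the following \cite[Problem 5]{huang}.

\begin{problem}\label{p2}
\begin{equation*}
\min_{T,Z}\ \tr(TZ)\quad{\rm s.t.}\quad Z\geq0,\quad0<\bar X_{cl}\leq M,\quad\bar X_{cl}=g_Z(\bar X_{cl}),\quad C\bar X_{cl}C^\top+R\leq T.
\end{equation*}
\end{problem}

\begin{theorem}\label{t4}
Let $Q>0$. Problem~\ref{p2} is equivalent to
\begin{equation}\label{bic}
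\begin{split}
\min_{Z,X,S}\ &\tr\big((CXC^\top+R)Z\big)\\
{\rm s.t.}\ &\begin{bmatrix}X&I\\I&S\end{bmatrix}\geq0,\quad\begin{bmatrix}S&I\\I&M\end{bmatrix}\geq0,\quad\Psi(S,Z)\geq0,\quad Z\geq0.
\end{split}
\end{equation}
That is, the two problems have the same feasible matrices $Z$, and for each such $Z$ the same minimum over the other variables.
\end{theorem}
\begin{proof}
See Appendix~\ref{a5}.
\end{proof}

\begin{remark}
We do not assume that $g_Z$ has a positive definite fixed point. If it has none, $Z$ is infeasible in both problems. Consequently no condition relating $\lambda$ to the spectrum of $A$ is needed.
\end{remark}

\section{Conclusion}\label{s5}
The four theorems of \cite{huang} rest on one Gaussian computation. A ratio of likelihoods gives the posterior for every outcome of the channel and the trigger. When $Q>0$, the posterior given silence also evaluates the Schur complement of the design LMI, so the design theorems need only a short fixed-point argument in addition.

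\appendix
\subsection{One Measurement Update}\label{a1}
We drop the time index and center the trigger at an arbitrary point.

\begin{lemma}\label{l1}
Let $x\sim\mathcal N(\mu,P)$ with $P\geq0$. Let $v,\eta,\zeta$ be distributed as in Section~\ref{s2}, with $x,v,\eta,\zeta$ independent, and let $y=Cx+v$. Fix $Y>0$ and $c\in\mathbb R^m$, and let $\varepsilon$ be the indicator of $\zeta>\varphi(y)\triangleq\exp(-\frac12\|y-c\|_Y^2)$. Put
\begin{equation*}
V=CPC^\top+R,\quad G=\eta\big(V+(1-\varepsilon)Y^{-1}\big)^{-1},\quad K=PC^\top G,\quad s=\varepsilon y+(1-\varepsilon)c.
\end{equation*}
Then the law of $x$ given $o=(\eta,\eta\varepsilon,\eta\varepsilon y)$ is $\mathcal N\big(\mu+K(s-C\mu),\,P-KCP\big)$.
\end{lemma}

\begin{proof}
Let $\ell(a)$ be the likelihood of the observed $o$ when the law of $x$ is changed to $\mathcal N(a,P)$, with $c$ held fixed. It is a density in $y$ if a packet arrives, and a probability otherwise. Under the changed law, $y\sim\mathcal N(Ca,V)$, so
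\begin{equation*}
\ell(a)=\begin{cases}
1-\lambda,&\eta=0,\\
\lambda\,(1-\varphi(y))\,p_V(y-Ca),&\eta=1,\ \varepsilon=1,\\
\lambda\int\varphi(u)\,p_V(u-Ca)\,du,&\eta=1,\ \varepsilon=0.
\end{cases}
\end{equation*}
Now $\varphi(u)$ is a constant multiple of $p_{Y^{-1}}(c-u)$, and Gaussian covariances add under convolution. The integral is therefore a constant multiple of $p_{V+Y^{-1}}(c-Ca)$. In all three cases, up to an almost surely positive factor that does not depend on $a$,
\begin{equation}\label{lik}
\ell(a)\propto\exp\big(-\tfrac12\|s-Ca\|_G^2\big).
\end{equation}

For $t\in\mathbb R^n$, multiplying the measure $\mathcal N(\mu,P)$ by $e^{t^\top(x-\mu)}$ gives $e^{t^\top Pt/2}\,\mathcal N(\mu+Pt,P)$. This holds for every $P\geq0$: write $x=\mu+P^{1/2}\xi$ with $\xi$ standard normal, and use $e^{b^\top\xi}p_I(\xi)=e^{b^\top b/2}p_I(\xi-b)$ with $b=P^{1/2}t$. Bayes' rule and \eqref{lik} now give
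\begin{equation*}
\mathbb E\big[e^{t^\top(x-\mu)}\,\big|\,o\big]
=e^{t^\top Pt/2}\,\frac{\ell(\mu+Pt)}{\ell(\mu)}
=\exp\Big(t^\top K(s-C\mu)+\tfrac12t^\top(P-KCP)t\Big),
\end{equation*}
where the last step expands $\|(s-C\mu)-CPt\|_G^2$. This is the moment generating function of $\mathcal N(K(s-C\mu),P-KCP)$, and it determines the conditional law of $x-\mu$.
\end{proof}

\subsection{Proof of Theorems~\ref{t1} and~\ref{t3}}\label{a2}
Suppose that $x_k$ has law $\mathcal N(\hat x_k^-,P_k^-)$ given $\mathcal I_{k-1}$, as it does for $k=0$. Since $(v_k,\eta_k,\zeta_k)$ is independent of $(x_k,\mathcal I_{k-1})$, Lemma~\ref{l1} applies conditionally on $\mathcal I_{k-1}$.

For scheduler \eqref{ol}, take $c=0$. Then $s=\varepsilon_ky_k$, which gives \eqref{mu1}. For scheduler \eqref{cl}, replace $Y$ by $Z$ and take $c=C\hat x_k^-$, which is determined by $\mathcal I_{k-1}$. Then $s-C\hat x_k^-=\varepsilon_kz_k$, which gives \eqref{mu2}.

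Finally, $w_k$ is independent of $(x_k,\mathcal I_k)$. So $x_{k+1}$ is Gaussian given $\mathcal I_k$, with the parameters \eqref{tu}. This completes the induction.\hfill$\square$

\subsection{Properties of $g_Y$}\label{a3}
\begin{lemma}\label{l2}
Let $Q>0$, $Y\geq0$ and $X>0$, with $A$ arbitrary.
\begin{enumerate}
\item $\Psi(X^{-1},Y)\geq0$ if and only if $g_Y(X)\leq X$.
\item If $g_Y(X)\leq X$, then $g_Y$ has a fixed point $\bar X$ with $0<\bar X\leq X$.
\item $g_Y$ has at most one positive definite fixed point.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=X^{-1}$, and let $J(S)$ be the submatrix of $\Psi(S,Y)$ on block rows and columns $2$ and $5$. Its quadratic form at $(x,-y)$ is
\begin{equation}\label{form}
\|x\|_S^2+\|y-Cx\|_{R^{-1}}^2+\|y\|_Y^2,
\end{equation}
so $J(S)>0$. For $Y>0$, take $\mu=0$, $c=0$ and $P=X$ in Lemma~\ref{l1}. The three terms of \eqref{form}, multiplied by $-\frac12$, are the exponents of the density of $x$, the density of $y$ given $x$, and the probability of silence given $(x,y)$. Hence $(x,-y)$ has law $\mathcal N(0,J(S)^{-1})$ given silence. By Lemma~\ref{l1}, the covariance of $x$ given silence is $F_Y(X)$. The upper left $n\times n$ block of $J(S)^{-1}$ is therefore
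\begin{equation}\label{key}
[J(S)^{-1}]_{11}=F_Y(X).
\end{equation}
By continuity, \eqref{key} holds for all $Y\geq0$.

1) After reordering, the last four block rows and columns of $\Psi$ form ${\rm diag}(J(S),S,Q^{-1})>0$. By \eqref{key}, the Schur complement of this submatrix is
\begin{equation*}
S-\lambda SAF_Y(X)A^\top S-(1-\lambda)SAXA^\top S-SQS=S\big(X-g_Y(X)\big)S.
\end{equation*}

2) The matrix $J(S)$ increases with $S$, and inversion reverses order. So \eqref{key} and \eqref{g} show that $g_Y$ is increasing and $g_Y\geq Q$. The iterates satisfy $X\geq g_Y(X)\geq g_Y^2(X)\geq\cdots\geq Q>0$. They therefore converge, and their limit is a fixed point by continuity.

3) For $\tau\geq1$, \eqref{form} gives $J(S/\tau)\geq J(S)/\tau$, so $F_Y(\tau X)\leq\tau F_Y(X)$ by \eqref{key}. Let $X_1,X_2>0$ be fixed points, and let $\tau$ be the least number with $X_1\leq\tau X_2$. If $\tau>1$, then
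\begin{equation*}
X_1=g_Y(X_1)\leq g_Y(\tau X_2)\leq\tau g_Y(X_2)-(\tau-1)Q<\tau X_2,
\end{equation*}
so $\tau$ could be decreased, a contradiction. Thus $X_1\leq X_2$, and by symmetry $X_1=X_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}\label{a4}
The second constraint in \eqref{sdp} says $S\geq M^{-1}$, that is, $S>0$ and $S^{-1}\leq M$. If $Y$ is feasible in Problem~\ref{p1}, then $S=\bar X_{ol}^{-1}$ is feasible in \eqref{sdp} by part 1) of Lemma~\ref{l2}. Conversely, if $(S,Y)$ is feasible in \eqref{sdp}, Lemma~\ref{l2} shows that the positive definite fixed point exists, is unique, and satisfies $\bar X_{ol}\leq S^{-1}\leq M$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t4}}\label{a5}
The preceding proof did not use stability of $A$, so it applies with $Z$ in place of $Y$. It shows that $Z$ is feasible in Problem~\ref{p2} exactly when some $S$ satisfies the last three constraints of \eqref{bic}, and that the least possible $S^{-1}$ is then $\bar X_{cl}$. The first constraint of \eqref{bic} says $X\geq S^{-1}$, so the least feasible $X$ is $\bar X_{cl}$. In Problem~\ref{p2}, the least feasible $T$ is $C\bar X_{cl}C^\top+R$. Since $Z\geq0$, both minima for this $Z$ equal $\tr\big((C\bar X_{cl}C^\top+R)Z\big)$.\hfill$\square$

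\end{document}
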